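# The Exact Resilience Limit of Sampled-Data DC Microgrids Under Polynomially Unbounded FDI Attacks of Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**—A digital secondary controller has to counter false data before it has seen them, and those data may grow without bound. This letter determines the best achievable regulation in the sampled integrator model of secondary control. Each input channel is attacked by the sum of two signals. One grows at most like $t^\gamma$ and has its spectrum in a closed set $E$. The other is bounded, with root-mean-square (RMS) value at most $\beta>0$. For sampling period $h$, the least worst-case long-run RMS error over all causal controllers is exactly $h\beta\exp(\gamma\mathcal H(E))$, where $\mathcal H(E)$ is the logarithmic Minkowski content of $E$. One fully distributed protocol, whose memory grows with time, attains this value on every digraph with a spanning tree rooted at the leader. It knows neither the spectrum, the degree nor the amplitude of the attack. It also gives uniformly ultimately bounded regulation on every such attack class for which some controller keeps the error bounded. Spectra of upper box dimension below one add nothing to the optimal RMS error, whereas some countable spectra defeat every controller.

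**Index Terms**—DC microgrids, distributed control, fundamental limits, resilient control, unbounded attacks.

## I. Introduction

In a DC microgrid, droop control divides the load among the converters, and a distributed secondary layer adjusts the droop set points. This layer runs on digital hardware, so false data injection (FDI) can corrupt it with signals that have no natural amplitude limit. Resilient control aims to preserve voltage regulation and load sharing while such an attack continues.

Unbounded attacks with bounded first derivatives were treated in [2]. Wang, Rajabinezhad, Beg and Zuo [1] proposed an adaptive protocol for attacks restricted only by $|\delta_i(t)|\le\kappa_it^\gamma$, and later work considers exponential envelopes [3]. These designs act in continuous time and can react arbitrarily fast. A sampled controller must instead predict the attack. This raises two questions: which unbounded attacks can it tolerate, and with what error?

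The internal model principle [4] covers attacks from a known finite-dimensional generator. Unknown finite-dimensional generators are studied in online prediction [5], [6] and in estimation under shift-invariance [8]. For infinite spectra, the classical tools are Szegő's prediction theory for a known spectral measure [9], [10] and smooth analytic functions vanishing on a given Beurling–Carleson set [11], [12]. To our knowledge, no exact limit was known for growing attacks with an infinite, unknown spectrum.

For the sampled version of the model in [1], with attacks on the input channels only, the contributions are:

i) The optimal long-run RMS error is computed exactly, for every closed spectrum and every polynomial degree. The lower bound covers nonlinear, time-varying and centralized controllers. The resulting condition for resilience is strictly weaker than the Beurling–Carleson condition.

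ii) A single fully distributed protocol with growing memory attains this error. Neither distribution nor ignorance of the attack class has an asymptotic cost.

iii) A necessary and sufficient condition is given for uniformly ultimately bounded (UUB) regulation at every sample. The same protocol is UUB whenever it holds.

The proofs borrow several devices. Truncated outer functions are used in [10], following Denisov. Commuting a fitted filter with an ideal one is an idea from [7]. Guiding least squares by a coarse prediction appears in [6], and clipping at a running maximum appears in [14].

## II. Attack-Resilient Controller Design

There are $N$ converters and a leader, with communication weights $a_{ij}\ge0$, in-degrees $d_i=\sum_ja_{ij}$ and pinning gains $g_i\ge0$. For a sequence $y$, $\|y\|_{[s,t)}$ is its Euclidean norm over $s\le k<t$, and

$$R_T(y)=\Big(\frac1T\sum_{k=1}^Ty(k)^2\Big)^{1/2},\qquad \|y\|_{\rm rms}=\limsup_{T\to\infty}R_T(y).$$

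A *monic filter of order at most $n$* is a real sequence $\phi=(1,\phi_1,\dots,\phi_n)$. Convolution is written $*$, and $\widehat\phi(\omega)=\sum_j\phi_je^{-\mathrm ij\omega}$.

Let $m$ be Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$, normalized to mass one. Throughout, $E=-E\subset\mathbb T$ is closed and nonempty, and $E_\rho$ is its closed $\rho$-neighborhood. Its *logarithmic Minkowski content* is

$$\mathcal H(E)=\limsup_{\rho\to0}\,m(E_\rho)\log(1/\rho)\in[0,\infty].$$

Converter $i$ measures its droop set point $\Theta_i=V_i+R_i^{\rm vir}I_i$, which evolves as

$$\Theta_i(k+1)=\Theta_i(k)+h\big(u_i(k)+\delta_i(k)\big),\qquad k\ge0. \tag{1}$$

Here $u_i$ is the control and $\delta_i$ is the attack. We adopt the reduced model of [1]: the leader supplies a constant $\Theta_{\rm ref}$, and voltage regulation and load sharing are measured by $\varepsilon_i=\Theta_i-\Theta_{\rm ref}$.

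Let $\mathcal X(E,\gamma)$ be the space of real sequences $x$ on $\mathbb Z$ with

$$\|x\|_{(\gamma)}=\sup_k\frac{|x(k)|}{(1+|k|)^\gamma}<\infty$$

and with spectrum in $E$. The latter means that $\psi*x=0$ whenever $\widehat\psi$ is smooth and vanishes near $E$. This Banach space is shift-invariant. It contains $k^n\cos(\omega k+\theta)$ for $\omega\in E$ and integers $0\le n\le\gamma$.

***Assumption 1:*** There are $\gamma,\kappa,\beta>0$ such that $\delta_i=x_i+b_i$ on $k\ge0$, where $x_i\in\mathcal X(E,\gamma)$, $\|x_i\|_{(\gamma)}\le\kappa$, $b_i$ is bounded, and $\|b_i\|_{\rm rms}\le\beta$.

No value is prescribed for $\|b_i\|_\infty$, so the attack may start at any time. Taking $E=\mathbb T$ leaves only a polynomial envelope, as in [1].

The proposed protocol is

$$z_i(k+1)=z_i(k)+\frac{\sum_ja_{ij}\big(z_j(k)-z_i(k)\big)+g_i\big(\Theta_{\rm ref}-z_i(k)\big)}{1+d_i+g_i}, \tag{2}$$

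$$u_i(k)=\frac{z_i(k)-\Theta_i(k)}h-\tilde\delta_i(k), \tag{3}$$

where $\tilde\delta_i(k)$ is a local prediction of the attack. By (1), converter $i$ knows $\delta_i(0),\dots,\delta_i(k-1)$ at time $k$.

Drop the index $i$, and put $\tilde\delta(k)=0$ for $k<4$. Divide the remaining time into epochs $T\le k<2T$, with $T=4,8,16,\dots$. In each epoch, two predictions are formed and combined.

First, let $f$ minimize

$$J_k(f)=\|f\|_1+\max_{1\le j\le T/4}|(f*\delta)(k-j)| \tag{4}$$

over monic filters of order at most $T/4$. This is a linear program, and ties are broken by least Euclidean norm. Put $\delta^{\rm lp}(k)=-\sum_{j\ge1}f_j\delta(k-j)$.

Second, let $p=\lceil Te^{-(\log T)^{2/3}}\rceil$ and $w_k=(\delta(k-1),\dots,\delta(k-p))^\top$. Put $\delta^{\rm ls}(k)=\theta_k^\top w_k$, where

$$\theta_k=\arg\min_\theta\Big\{\|\theta\|_2^2+\sum_{T\le j<k}\big(\delta(j)-\theta^\top w_j\big)^2\Big\}. \tag{5}$$

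Finally, let $B_k=\max_{T\le j<k}|\delta(j)-\delta^{\rm lp}(j)|$, with $B_T=0$, and set

$$\tilde\delta(k)=\text{the point of }\big[\delta^{\rm lp}(k)-B_k,\ \delta^{\rm lp}(k)+B_k\big]\text{ nearest to }\delta^{\rm ls}(k). \tag{6}$$

The protocol uses none of $E,\gamma,\kappa,\beta,N$.

***Assumption 2:*** Every converter is reached by a directed path from the leader.

The iteration matrix of (2) is substochastic. By Assumption 2, each row is linked to a row with sum below one, so $z_i\to\Theta_{\rm ref}$ exponentially. With $r_i=\delta_i-\tilde\delta_i$, equations (1) and (3) give

$$\varepsilon_i(k+1)=z_i(k)-\Theta_{\rm ref}+h\,r_i(k). \tag{7}$$

***Definition 1:*** A *causal controller* chooses the vector $u(k)$ as a Borel function of $k$ and $\Theta(0),\dots,\Theta(k)$. It may be centralized and may depend on $\Theta_{\rm ref},E,\gamma,\kappa,\beta$.

***Definition 2 (Optimal Attack-Resilient Secondary Control Problem):*** Find a causal controller that minimizes, for every $i$, the supremum of $\|\varepsilon_i\|_{\rm rms}$ over the attacks allowed by Assumption 1.

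The main result solves this problem.

***Theorem 1:*** Let Assumptions 1 and 2 hold. Fix an initial state and a converter $i$.

(a) If $\mathcal H(E)<\infty$, the protocol (2)–(6) gives
$$\|\varepsilon_i\|_{\rm rms}\le h\,e^{\gamma\mathcal H(E)}\,\|b_i\|_{\rm rms}.$$

(b) Every causal controller has
$$\sup_\delta\|\varepsilon_i\|_{\rm rms}\ge h\beta\,e^{\gamma\mathcal H(E)}.$$
If $\mathcal H(E)=\infty$, some admissible attack gives $\|\varepsilon_i\|_{\rm rms}=\infty$.

(c) The minimum of $\sup_\delta\limsup_T\log(1+R_T(\varepsilon_i))/\log T$ over causal controllers is $\gamma\,m(E)$. It is attained by a controller that knows $E$ and $\gamma$.

***Proof:*** Steps 1–3 give the upper bounds and Steps 4–5 the lower bounds. Constants $C$ and $C_s$ do not depend on $T$, $\rho$ or $k$.

*Step 1: An ideal filter.* Fix $\lambda>0$ and $0<\eta<1/4$. Let $T$ be large, let $T^{-1+2\eta}\le\rho\le1$, and put $G=T^{\lambda m(E_{3\rho})}$. We construct a monic filter $\phi$ of order at most $T^{1-\eta}$ such that

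$$\|\widehat\phi\|_\infty\le G+T^{-1},\qquad \|\phi\|_1\le CG\rho^{-1}\log^2T, \tag{8}$$

$$\|\phi*x\|_{[T/2,2T)}\le CG\,T^{\gamma+1/2-\lambda}\|x\|_{(\gamma)}\quad\text{for all }x\in\mathcal X(E,\gamma). \tag{9}$$

Mollify the indicator of $E_{2\rho}$ at scale $\rho$. This gives an even smooth function $0\le\chi\le1$ that equals one on $E_\rho$, vanishes outside $E_{3\rho}$, and satisfies $\|\chi^{(s)}\|_\infty\le C_s\rho^{-s}$. Write $\chi=\chi_0+2\sum_{j\ge1}\chi_j\cos j\omega$ and define

$$F(\omega)=\exp\Big(-2\lambda\log T\sum_{j\ge1}\chi_je^{-\mathrm ij\omega}\Big)=\sum_{j\ge0}F_je^{-\mathrm ij\omega}.$$

The $F_j$ are real, $F_0=1$, and $|F|=T^{\lambda(\chi_0-\chi)}$. Since $\chi_0\le m(E_{3\rho})$, we have $|F|\le G$ everywhere and $|F|\le GT^{-\lambda}$ on $E_\rho$.

The conjugate function of a smooth $v$ is bounded by $C(\rho\|v'\|_\infty+\|v\|_\infty\log(e/\rho))$, as one sees by splitting its principal-value integral at distance $\rho$. Apply this to the derivatives of $\chi$. The chain rule then gives

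$$\|F^{(s)}\|_\infty\le C_sG(\rho^{-1}\log^2T)^s.$$

For $s=1$, Cauchy–Schwarz and Parseval give $\sum_j|F_j|\le CG\rho^{-1}\log^2T$. For a large fixed $s$,

$$\sum_{j>T^{1-\eta}}|F_j|\le C_sT^{\lambda+1}(T^{-\eta}\log^2T)^s\le T^{-\lambda-1}.$$

Let $\phi$ be $(F_j)$ truncated at $T^{1-\eta}$. Then (8) holds, and $|\widehat\phi|\le2GT^{-\lambda}$ on $E_\rho$.

For (9), take $\|x\|_{(\gamma)}=1$. Let $\widehat\psi$ be the same cutoff as $\chi$, built at scale $\rho/3$. Then $x=\psi*x$, the function $\widehat\psi$ vanishes outside $E_\rho$, and $|\psi_j|\le C_s(\rho|j|)^{-s}$. Write $x=x'+x''$, where $x'$ is the part on $|k|\le4T$. By Parseval,

$$\|\phi*\psi*x'\|_2\le2GT^{-\lambda}\|x'\|_2\le CGT^{\gamma+1/2-\lambda}.$$

For $0\le k<2T$,

$$|(\psi*x'')(k)|\le C_s\sum_{|j|\ge2T}(\rho|j|)^{-s}|j|^\gamma\le C_sT^{\gamma+1-2\eta s}.$$

Passing to $\|\phi*\psi*x''\|_{[T/2,2T)}$ costs a factor of at most $\sqrt{2T}\|\phi\|_1$, which is polynomial in $T$. Taking $s$ large proves (9).

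*Step 2: The predictor competes with every filter.* Fix an epoch and any sequence $\delta$. For monic $\phi$ of order at most $T/4$, put

$$K_T(\phi)=\|\phi\|_1+\max_{T/2\le k<2T}|(\phi*\delta)(k)|,\qquad K_T=\inf_\phi K_T(\phi).$$

Let $f$ be the minimizer of (4), so that $\delta(k)-\delta^{\rm lp}(k)=(f*\delta)(k)$. The identity $\phi*(f*\delta)=f*(\phi*\delta)$ and $\phi_0=1$ give

$$|(f*\delta)(k)|\le\|f\|_1\max_{0\le j\le T/4}|(\phi*\delta)(k-j)|+\|\phi\|_1\max_{1\le j\le T/4}|(f*\delta)(k-j)|.$$

The right side is at most $J_k(f)K_T(\phi)$, and $J_k(f)\le J_k(\phi)\le K_T(\phi)$. Hence $|\delta-\delta^{\rm lp}|\le K_T^2$ throughout the epoch, and (6) yields

$$|r(k)|\le2K_T^2,\qquad T\le k<2T. \tag{10}$$

Extend the formula for $B_k$ to $k=2T$ within this epoch. The distance from $\delta(k)$ to the interval in (6) is $B_{k+1}-B_k$. Projection is nonexpansive, so

$$|r(k)|\le|\delta(k)-\delta^{\rm ls}(k)|+(B_{k+1}-B_k). \tag{11}$$

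The last terms are nonnegative and sum to at most $K_T^2$.

Put $S_k=\mathbf I+\sum_{T\le j<k}w_jw_j^\top$ and $\xi_k=w_k^\top S_k^{-1}w_k$. The objective in (5) equals its minimum plus $(\theta-\theta_k)^\top S_k(\theta-\theta_k)$. Adding the next square therefore raises the minimum by $(\delta(k)-\delta^{\rm ls}(k))^2/(1+\xi_k)$, a known identity [13]. For monic $\phi$ of order at most $p$ and $T<T'\le2T$, comparison with $\theta=-(\phi_1,\dots,\phi_p)$ gives

$$\sum_{T\le k<T'}\frac{(\delta(k)-\delta^{\rm ls}(k))^2}{1+\xi_k}\le\|\phi\|_2^2+\|\phi*\delta\|_{[T,T')}^2.$$

If $\delta$ grows polynomially, then $\prod_k(1+\xi_k)=\det S_{2T}\le T^{Cp}$. For fixed $\tau>0$, it follows that $\xi_k>\tau$ at only $O(p\log T)$ steps. Use (10) at those steps and (11) at the others to obtain

$$\|r\|_{[T,T')}\le\sqrt{1+\tau}\,\big(\|\phi\|_2+\|\phi*\delta\|_{[T,T')}\big)+CK_T^2\sqrt{p\log T}. \tag{12}$$

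*Step 3: The upper bounds.* Let $\delta=x+b$ and $\mathcal H(E)<\infty$. We apply Step 1 at two scales.

First take $\lambda=\gamma+1/2$, $\eta=1/8$ and $\rho=e^{-\sqrt{\log T}}$. Then $m(E_{3\rho})\le C/\sqrt{\log T}$, so (8) and (9) give $K_T\le e^{C\sqrt{\log T}}$. By the choice of $p$, the last term of (12) is $o(\sqrt T)$.

Next fix a small $\eta$, and take $\lambda=\gamma+\eta$ and $\rho=T^{-1+2\eta}$. This filter has order at most $p$ for large $T$, and

$$\limsup_T G\le\Gamma:=\exp\frac{(\gamma+\eta)\mathcal H(E)}{1-2\eta}.$$

Thus $\|\phi\|_2=O(1)$ and $\|\phi*x\|_{[T,2T)}=o(\sqrt T)$. Since $b$ is bounded,

$$\|\phi*b\|_{[T,T')}\le\|\widehat\phi\|_\infty\|b\|_{[T-T^{1-\eta},T')}\le\Gamma\|b\|_{[T,T')}+o(\sqrt T).$$

Squaring (12) gives, uniformly in $T'$,

$$\|r\|^2_{[T,T')}\le(1+\tau)\Gamma^2\|b\|^2_{[T,T')}+o(T).$$

Sum over the epochs, and then let $\tau,\eta\to0$. With (7), this proves (a).

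For the upper bound in (c), let $E$ be arbitrary. In each late epoch, replace (6) by $\tilde\delta=\delta-\phi*\delta$, which uses only past values. Take $\phi$ from Step 1 with $\lambda=\gamma$, $\eta=1/8$ and $\rho=T^{-1/2}$. Then $\|r\|_{[T,2T)}\le CG\sqrt T$ with $G=T^{\gamma m(E)+o(1)}$, as required.

*Step 4: A random attack at one scale.* Write $L=\log(1/\rho)$. Fix $0<\gamma'<\gamma$ and put $\nu=\lceil\gamma\rceil$. Choose $0<\eta<1/4$ with

$$(1-2\eta)\big(\gamma-(\nu+2)\eta\big)\ge\gamma',$$

and an integer $s>\max\{\nu,(\gamma+1)/\eta\}$. Put $T=\lfloor\rho^{-1+\eta}\rfloor$. We construct a centered Gaussian $x_\rho\in\mathcal X(E,\gamma)$ such that, as $\rho\to0$,

$$\mathbb E\|x_\rho\|_{(\gamma)}\to0, \tag{13}$$

$$\frac1{2T}\log\det(\beta^2\mathbf I+\Sigma_\rho)\ge\log\beta+\gamma'm(E_\rho)L-o(1). \tag{14}$$

Here $\Sigma_\rho$ is the covariance of $(x_\rho(k))_{0\le k<T}$. The idea is that clusters of frequencies in $E$ can imitate whole bands up to time $T$.

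Divide $[0,\pi]$ into equal cells of length $\ell\in[\rho L^2,2\rho L^2]$. Call a cell *rich* if it contains $s$ points of $E$ at mutual distances at least $\rho$. Let $U$ be the union of the rich cells, and let $\mu$ be its length divided by $\pi$.

The $\rho$-neighborhood of the part of $E$ in a rich cell has length at most $\ell+2\rho$. For any other cell, a maximal $\rho$-separated subset shows that this length is at most $4s\rho$. Summing over cells and using $E=-E$,

$$\mu\ge m(E_\rho)-4s/L^2. \tag{15}$$

In each rich cell fix $s$ such points. Let $P_k$ be the polynomial of degree below $s$ that interpolates $\omega\mapsto e^{\mathrm i\omega k}$ at them. On that cell define

$$Z(\omega,k)=(-\mathrm i\rho)^\nu P_k^{(\nu)}(\omega).$$

The $\nu$th derivatives of the Lagrange basis polynomials are bounded by $C\ell^{s-1-\nu}\rho^{1-s}$, so $|Z|\le CL^{2s}$ for all $k$.

Now apply Rolle's theorem to the real and imaginary parts of the interpolation error. Each of their derivatives of order below $s$ has a zero in the cell, and their $s$th derivatives are bounded by $|k|^s$. Integrating $s-\nu$ times gives

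$$|Z(\omega,k)-(\rho k)^\nu e^{\mathrm i\omega k}|\le2(\ell|k|)^s. \tag{16}$$

Since $s>\nu\ge\gamma$, the two estimates imply $|Z|\le CL^{2s}\min\{1,\rho|k|\}^\gamma$.

With independent standard Brownian motions $W_1,W_2$ in the variable $\omega$, define

$$x_\rho(k)=\frac{\rho^{\eta-\gamma}}{\sqrt\pi}\int_U\big(\operatorname{Re}Z(\omega,k)\,dW_1+\operatorname{Im}Z(\omega,k)\,dW_2\big).$$

This is a finite sum of sinusoids with frequencies in $E$. The standard deviation of $x_\rho(k)/(1+|k|)^\gamma$ is at most $CL^{2s}\rho^\eta\min\{1,(\rho|k|)^{-\gamma}\}$. Fix $n>\max\{1/\gamma,1/\eta\}$. Summing Gaussian moments over $k\in\mathbb Z$ gives

$$\mathbb E\|x_\rho\|_{(\gamma)}^n\le CL^{2sn}\rho^{\eta n-1}\to0,$$

which proves (13).

Replacing $Z$ by $(\rho k)^\nu e^{\mathrm i\omega k}$ gives a process whose covariance on $0\le k<T$ is $DQD$, where

$$D=\operatorname{diag}\big(\rho^{\eta-\gamma}(\rho k)^\nu\big),\qquad Q_{kl}=\frac1\pi\int_U\cos\big(\omega(k-l)\big)\,d\omega.$$

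Here $0\preceq Q\preceq\mathbf I$ and $Q_{kk}=\mu$. By (16), the difference of the two processes has total variance at most $CL^{4s}\rho^{2\eta s-2\gamma-1}$, which tends to zero. Hence $\Sigma_\rho\succeq\frac12DQD-o(1)\mathbf I$, and

$$\beta^2\mathbf I+\Sigma_\rho\succeq(\beta^2-o(1))\Big(\mathbf I+\frac{DQD}{2\beta^2}\Big).$$

Let $\Pi$ project onto the coordinates $k\ge\eta T$, and put $A=\rho^{(\nu+2)\eta-\gamma}$. For small $\rho$ we have $D^2/(2\beta^2)\succeq A^2\Pi$. Therefore

$$\det\Big(\mathbf I+\frac{DQD}{2\beta^2}\Big)=\det\Big(\mathbf I+\frac{Q^{1/2}D^2Q^{1/2}}{2\beta^2}\Big)\ge\det\big(\mathbf I+A^2Q^{1/2}\Pi Q^{1/2}\big)\ge A^{2\operatorname{tr}(\Pi Q)}.$$

The last step applies $1+A^2t\ge A^{2t}$, valid for $0\le t\le1$, to each eigenvalue. Finally, $\operatorname{tr}(\Pi Q)\ge(1-2\eta)T\mu$. Together with (15) and the choice of $\eta$, this proves (14).

*Step 5: The lower bounds.* Choose $\rho_n\to0$ with $m(E_{\rho_n})L_n\to\mathcal H(E)$. Pass to a subsequence along which the horizons $T_n$ strictly increase and $\sum_n\mathbb E\|x_{\rho_n}\|_{(\gamma)}<\kappa$.

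Take the $x_{\rho_n}$ independent and put $x=\sum_nx_{\rho_n}$. The series converges almost surely in $\mathcal X(E,\gamma)$, and $\|x\|_{(\gamma)}\le\kappa$ with positive probability. The process $x$ is Gaussian, and its covariance on $0\le k<T_n$ dominates $\Sigma_{\rho_n}$.

Attack only converter $i$, with $\delta=x+b$. For the moment, let $b$ be independent Gaussian white noise of variance $\beta^2$. Under any causal controller, $\varepsilon_i(k+1)/h$ equals $\delta(k)$ plus a function of $\delta(0),\dots,\delta(k-1)$.

Given those earlier values, $\delta(k)$ is Gaussian with a deterministic variance $v_k$. For $T=T_n$, let $\bar v$ be the geometric mean of $v_0,\dots,v_{T-1}$. Then $\bar v^T$ is the determinant of the covariance of $\delta$, so $\bar v^T\ge\det(\beta^2\mathbf I+\Sigma_{\rho_n})$.

A Gaussian $Y$ of variance $v$ and any mean satisfies $\mathbb Ee^{-tY^2}\le(1+2tv)^{-1/2}$ for $t>0$. Successive conditioning and the convexity of $y\mapsto\log(1+e^y)$ give

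$$\mathbb E\exp\big(-tTR_T(\varepsilon_i)^2/h^2\big)\le\prod_{k<T}(1+2tv_k)^{-1/2}\le(1+2t\bar v)^{-T/2}.$$

Fix $0<\vartheta<1$ and choose $t$ with $1+2t\bar v=1/\vartheta$. Markov's inequality yields

$$\Pr\big\{R_T(\varepsilon_i)^2\le\vartheta h^2\bar v\big\}\le c_\vartheta^T,\qquad c_\vartheta=(\vartheta e^{1-\vartheta})^{1/2}<1. \tag{17}$$

To make $b$ bounded, choose $M$ with $c_M=\Pr\{|b(0)|\le M\}>c_\vartheta$. Replace the samples of $b$ by independent samples conditioned on $|b(k)|\le M$, keeping the number $\bar v$ unchanged. The probability in (17) is then at most $(c_\vartheta/c_M)^T$. The law of large numbers gives $\|b\|_{\rm rms}\le\beta$ almost surely.

By Borel–Cantelli and (14), some realization satisfies Assumption 1 and, for all large $n$,

$$R_{T_n}(\varepsilon_i)\ge h\beta\sqrt\vartheta\,\exp\big(\gamma'm(E_{\rho_n})L_n-o(1)\big). \tag{18}$$

If $\mathcal H(E)=\infty$, this attack has infinite RMS error. Otherwise, letting $\vartheta\to1$ and $\gamma'\to\gamma$ proves (b). Since $m(E_{\rho_n})L_n\ge m(E)\log T_n$, inequality (18) also gives the lower bound in (c). ∎

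An RMS bound permits rare large errors. To treat every sample, define for $n\ge1$

$$\Omega_n=\sup\big\{|x(0)|:\ x\in\mathcal X(E,\gamma),\ \ |x(k)|\le(n+|k|)^\gamma\text{ for all }k,\ \ |x(k)|\le1\text{ for }-n\le k<0\big\},$$

and put $\Omega=\sup_n\Omega_n$. This measures how large an attack can be just after a long quiet period.

***Theorem 2:*** Under Assumptions 1 and 2, the following are equivalent.

(i) Some causal controller keeps $\varepsilon$ bounded, from some initial state, for every admissible attack.

(ii) $\Omega<\infty$.

(iii) The protocol (2)–(6) is UUB, in the sense that for some constant $C=C(E,\gamma)$, all initial states, all admissible attacks and all $k\ge4$,
$$|\varepsilon_i(k+1)|\le|z_i(k)-\Theta_{\rm ref}|+Ch\,(1+\kappa+\|b_i\|_\infty)^2.$$

These conditions imply $\mathcal H(E)<\infty$.

***Proof:*** Clearly (iii) implies (i), and (i) implies $\mathcal H(E)<\infty$ by Theorem 1(b).

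Assume (ii), and put $n=T/4$. Give $\mathcal X(E,\gamma)$ the norm $\sup_k|x(k)|/(n+|k|)^\gamma$. Embed it in $\mathcal X(E,\gamma)\times\mathbb R^n$, with the maximum norm, by

$$x\mapsto\big(x,\,x(-1),\dots,x(-n)\big).$$

On the image, the functional $x(0)$ has norm $\Omega_n$. By Hahn–Banach,

$$x(0)=\Lambda(x)-\sum_{j=1}^n\phi_jx(-j),\qquad\|\Lambda\|+\sum_{j=1}^n|\phi_j|\le\Omega.$$

The shift of $x_i$ by $0\le k<8n$ has norm at most $8^\gamma\kappa$. With $\phi_0=1$, it follows that $|(\phi*x_i)(k)|\le8^\gamma\kappa\Omega$. Thus

$$K_T\le(1+\Omega)(1+8^\gamma\kappa+\|b_i\|_\infty),$$

and (7) and (10) give (iii).

Now suppose $\Omega=\infty$. Since $\Omega_n\le n^\gamma$, there are $n_l\to\infty$ and sequences $y_l$, feasible for $\Omega_{n_l}$, with $|y_l(0)|\ge4^l$. We may assume that $k_l=\lfloor n_l/2\rfloor$ strictly increases.

The sequence $y_l(k-k_l)$ is bounded by one for $-k_l\le k<k_l$, and by $4^\gamma(1+|k|)^\gamma$ everywhere. For $l\ge1$ and signs $\sigma_l$, put

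$$x^{[l]}(k)=\kappa4^{-\gamma}2^{-l}y_l(k-k_l),\qquad \delta_1(k)=\sum_{l:\,k_l\le k}\sigma_lx^{[l]}(k).$$

Leave the other converters unattacked. The sequence $\delta_1$ differs from $\sum_l\sigma_lx^{[l]}$ by a sequence tending to zero, so Assumption 1 holds.

The values of $\delta_1$ before time $k_l$ depend only on $\sigma_1,\dots,\sigma_{l-1}$. For any causal controller, we can therefore choose $\sigma_l$ inductively so that

$$|\varepsilon_1(k_l+1)|\ge h|x^{[l]}(k_l)|\ge h\kappa4^{-\gamma}2^l.$$

Hence (i) fails. ∎

A classical annihilator gives a convenient sufficient condition. The protocol does not need to know this annihilator.

***Corollary 1:*** Let Assumption 2 hold, and let $E$ satisfy the Beurling–Carleson condition

$$\int_0^1m(E_\rho)\,\frac{d\rho}\rho<\infty. \tag{19}$$

Suppose $\delta_i=x+b$, where $x\in\mathcal X(E,\gamma)$ for some $\gamma$, and $q*b$ is bounded for some monic filter $q$. Then the protocol (2)–(6) gives

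$$\limsup_k|\varepsilon_i(k)|\le C_E\,h\Big(\|q\|_1+\limsup_k|(q*b)(k)|\Big)^2,$$

where $C_E$ depends only on $E$. In particular, the conditions of Theorem 2 hold for every $\gamma$.

***Proof:*** By [12], condition (19) provides an outer function, smooth on the closed disk, that vanishes on $e^{\mathrm iE}$ together with all its derivatives. Multiply it by its reflection in the real axis and normalize at the origin. The resulting Taylor coefficients $F_j$ are real, satisfy $F_0=1$, and decay faster than any power.

The Fourier transform of $x$ is a distribution supported in $E$. Such a distribution annihilates smooth functions that vanish on $E$ to infinite order [15, Thm. 2.3.3]. Hence $F*x=0$.

Let $\phi$ be $q$ convolved with the truncation of $F$ at $T/8$. Rapid decay gives $\phi*x\to0$ uniformly on $[T/2,2T)$. Therefore

$$\limsup_TK_T\le\|F\|_1\Big(\|q\|_1+\limsup_k|(q*b)(k)|\Big).$$

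Equations (7) and (10) give the bound with $C_E=2\|F\|_1^2$. The case $q=(1)$ gives condition (i) of Theorem 2. ∎

***Remark 1:*** The residual $r_i$ depends only on $\delta_i$. For any nominal secondary law $u_i^0$, the input $u_i^0-\tilde\delta_i$ thus reduces the attack to the same residual, without reference to $\Theta_{\rm ref}$.

***Remark 2:*** If $\Theta_i$ is measured with bounded noise $n_i$, the measured signal obeys (1) with $b_i(k)$ replaced by $b_i(k)+(n_i(k+1)-n_i(k))/h$. All the boundedness conclusions persist, with larger constants.

## III. Validation and Results

The following case studies are analytical.

*Previously studied attacks.* The quadratic test attacks of [1] have $E=\{0\}$, and $b_i$ vanishes once the attack has started. The protocol is UUB for them and gives $\|\varepsilon_i\|_{\rm rms}=0$. Taking $q$ to be a finite difference in Corollary 1 covers every sampled attack with a bounded derivative of some unknown order. Other choices of $q$ cover finite sums of exponentials of unknown rates.

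*Infinite spectra.* Let $E=\{0\}\cup\{\pm\omega_n:n\ge n_0\}$, where $\omega_n=c(\log n)^{-\alpha}$ and $c,\alpha>0$. Again write $L=\log(1/\rho)$.

For every $n\ge n_0$ we have $\pi m(E_\rho)\le\omega_n+(2n+1)\rho$. We use this with $n=\lceil\rho^{-1}L^{-\alpha-2}\rceil$. Conversely, for small $\rho$ the gaps beyond index $\lceil1/\rho\rceil$ are shorter than $\rho$, so $\pi m(E_\rho)\ge\omega_{\lceil1/\rho\rceil}$. Hence

$$m(E_\rho)\sim\frac{c}{\pi L^\alpha}.$$

For $\omega_n=1/(\log n\log\log n)$, the same argument gives $m(E_\rho)\sim1/(\pi L\log L)$. Table I follows from Theorems 1 and 2 and Corollary 1.

**Table I. Resilience limits under Assumptions 1 and 2.**

| Spectrum | Optimal long-run RMS error | UUB at every sample |
|---|---|---|
| Upper box dimension below one | $h\beta$ | Yes |
| $\omega_n=c(\log n)^{-\alpha}$, $\alpha>1$ | $h\beta$ | Yes |
| $\omega_n=1/(\log n\log\log n)$ | $h\beta$ | Not decided here |
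| $\omega_n=c/\log n$ | $h\beta e^{\gamma c/\pi}$ | Not decided here |
| $\omega_n=c(\log n)^{-\alpha}$, $\alpha<1$ | $\infty$ | No |
| Band $[-\omega_0,\omega_0]$, $0<\omega_0\le\pi$ | $\infty$, with growth exponent $\gamma\omega_0/\pi$ | No |

The third and fourth rows violate (19), so the Beurling–Carleson condition is not the boundary of RMS resilience. The fifth row shows that a countable spectrum accumulating only at zero frequency can defeat every controller, for arbitrarily small positive $\gamma$, $\kappa$ and $\beta$.

The last row, with $\omega_0=\pi$, is the envelope-only class of [1]. In the sampled model, its worst-case error has the same growth exponent as the attack. This statement does not concern the continuous-time model of [1].

## IV. Conclusion

For the sampled model (1) under Assumptions 1 and 2, the optimal long-run RMS regulation error is $h\beta\exp(\gamma\mathcal H(E))$. One fully distributed protocol attains it without knowing the attack class. That protocol is also UUB on each such class for which some controller keeps the error bounded.

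The results assume unsaturated inputs and uncorrupted communication and controller memory, and the protocol's memory and computation grow with time. The UUB criterion $\Omega<\infty$ follows from (19) and implies $\mathcal H(E)<\infty$. A geometric description of it between these two conditions remains open.

## References

[1] Y. Wang, M. Rajabinezhad, O. A. Beg, and S. Zuo, "Distributed resilient control of DC microgrids under generally unbounded FDI attacks," arXiv:2309.17301, 2023.

[2] S. Zuo, T. Altun, F. L. Lewis, and A. Davoudi, "Distributed resilient secondary control of DC microgrids against unbounded attacks," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[3] M. Rajabinezhad, M. Abdirash, X. Cui, and S. Zuo, "Decentralized attack-resilient CLF-based control of nonlinear DC microgrids under FDI attacks," arXiv:2602.19386, 2026.

[4] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

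[5] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *Proc. COLT*, 2020.

[6] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[7] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[8] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[9] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. California Press, 1958.

[10] A. Borichev, A. Kononova, and M. Sodin, "Notes on the Szegő minimum problem. II. Singular measures," arXiv:1902.00872.

[11] L. Carleson, "Sets of uniqueness for functions regular in the unit circle," *Acta Math.*, vol. 87, 1952.

[12] B. A. Taylor and D. L. Williams, "Ideals in rings of analytic functions with smooth boundary values," *Canad. J. Math.*, vol. 22, 1970.

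[13] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," *Theoret. Comput. Sci.*, vol. 473, 2013.

[14] S. Gerchinovitz, "Sparsity regret bounds for individual sequences in online linear regression," *J. Mach. Learn. Res.*, vol. 14, 2013.

[15] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
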